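# Bottom-Top Graphs and the Worst Case of Recursive Random Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Joswig and Kaibel introduced the pivot rule Recursive Random Edge and showed, by means of the bottom-top graph, that it is quadratic on the Klee-Minty cubes. We determine the worst case growth rates of both the graph and the rule for abstract objective functions on the $d$-cube. Up to a polynomial factor, the largest height of a bottom-top graph is $\gamma^d$, where $\gamma=1.618\ldots$ is the golden ratio. The largest expected number of pivot steps is $2^{d-O(\log^2 d)}$, even from a uniformly random start vertex.

For linear programs we obtain a smaller, but still exponential, lower bound. In each dimension $d$ divisible by four there is a linear program on a combinatorial cube, with a start vertex from which every run of the rule takes at least $2^{d/4+2}-4$ steps.

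AMS Subject Classification (2020): 90C05, 52B12, 68W20

## 1 Introduction

Among the randomized pivot rules for the Simplex Algorithm, Random Edge is the easiest to state: it follows an improving edge chosen uniformly at random. Subexponential upper bounds, however, were obtained for recursive rules, by Kalai [6] and by Matoušek, Sharir, and Welzl [8]. It is therefore natural to try a recursive version of Random Edge.

Joswig and Kaibel [5] proposed such a rule, *Recursive Random Edge*. It first optimizes over the face spanned by the improving edges at the current vertex, and it takes a random step only at the worst vertex of a face. Its outermost level is deterministic and is described by a tree, the *bottom-top graph*. Joswig and Kaibel proved a sharp quadratic bound for the Klee-Minty cubes. In their experiments, up to dimension ten, the rule usually beat Random Edge when averaged over the start vertices. Later, Schurr and Szabó [13] found abstract objective functions on cubes whose bottom-top graphs have exponential height.

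This paper determines how bad the rule can be. For abstract objective functions on cubes, the worst case height of the bottom-top graph grows at the rate of the golden ratio. The recursion makes matters worse still: the rule can be forced to visit, in expectation, a $2^{-O(\log^2 d)}$ fraction of all $2^d$ vertices. Random Edge never needs more than about $1.80^d$ expected steps [4]. Thus the recursive rule is exponentially slower in the worst case than the rule it modifies.

We also show that exponential height occurs for actual linear programs on combinatorial cubes. Here we do not determine the best base of the exponential.

## 2 Abstract and Geometric Cubes

The vertices of the $d$-cube are the subsets of a $d$-element set $E$ of *directions*. We write $\oplus$ for symmetric difference and $[d]=\{1,\dots,d\}$. Logarithms are binary. The face through $v$ spanned by $J\subseteq E$ is
$$Q(v,J)=\{u \mid u\oplus v\subseteq J\}.$$
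Equivalently, the faces are the intervals $[L,U]=\{u\mid L\subseteq u\subseteq U\}$.

An *abstract objective function* (AOF) orients the edges so that there is no directed cycle and each non-empty face has exactly one sink, its *top* vertex. Generic linear functions on combinatorial cubes give examples. Let $s(v)$ be the set of directions of the arcs leaving $v$. Szabó and Welzl [14] showed that, for each face $Q(v,J)$, the map $u\mapsto s(u)\cap J$ is a bijection from the face to the power set of $J$. In particular, each face has exactly one source, its *bottom* vertex.

The *downward* AOF directs each edge towards the smaller set, so that $s(v)=v$. Its reverse is the *upward* AOF. We use the *product construction* of Schurr and Szabó [12]: partition $E$ into $W$ and $Z$, orient all faces spanned by $Z$ by one and the same AOF, and orient each face spanned by $W$ by an arbitrary AOF. The result is an AOF.

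Our geometric cubes come from the linear programming formulation of Markov decision processes; see Puterman [10]. A *decision system* of dimension $d$ consists of $2d$ affine functions
$$\ell_i^\alpha(x)=r_i^\alpha+p_i^\alpha\cdot x\qquad(i\in[d],\ \alpha\in\{0,1\})$$
on $\mathbb R^d$. We require that $p_i^\alpha\ge 0$, and that some positive vector $u$ satisfies
$$\pi_i^\alpha:=u_i-p_i^\alpha\cdot u>0\quad\text{for all } i,\alpha .$$
The associated linear program maximizes $r\cdot z$ over
$$P=\Big\{z\in\mathbb R^{2d}_{\ge0}\ \Big|\ \sum_{i,\alpha}z_i^\alpha(e_i-p_i^\alpha)=(1,\dots,1)\Big\}.$$
This polytope is a combinatorial $d$-cube. The short standard proof is recalled in Lemma A.6.

## 3 Recursive Random Edge and the Bottom-Top Graph

Both of the following definitions are due to Joswig and Kaibel [5]. Let $P$ be a cube, or a face of one, with an AOF.

**Definition 3.1** *The rule* Recursive Random Edge *(RRE) on $P$ repeats the following until it reaches the top of $P$. If the current vertex is the bottom of $P$, it moves to a uniformly random neighbor in $P$. Otherwise it calls itself on the face spanned by the arcs of $P$ that leave the current vertex.*

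**Definition 3.2** *Let $F(v)$ be the face spanned by the arcs of $P$ leaving $v$, and let $\mathrm{top}(v)$ be its top vertex. The* bottom-top graph *has an arc from $v$ to $\mathrm{top}(v)$ for each $v$ other than the top of $P$. Its* height *is the largest number of arcs on a directed path.*

In the whole cube, uniqueness of sinks gives
$$w=\mathrm{top}(v)\iff v\oplus w\subseteq s(v)\ \text{ and }\ s(v)\cap s(w)=\emptyset. \tag{1}$$

Let $\tau(P,v)$ be the expected number of steps of RRE on $P$ from $v$. If $v=w_0,\dots,w_N$ is the path from $v$ to the top of $P$ in the bottom-top graph, then, as noted in [5],
$$\tau(P,v)=\sum_{t=0}^{N-1}\tau(F(w_t),w_t). \tag{2}$$
Every run visits all the $w_t$, and so it has at least $N$ steps. The maximum and the average of $\tau(P,v)$ over all $v$ are called the *maximal* and the *average combinatorial complexity*. On the Klee-Minty cubes both are at most $(d+1)^2/4$ by [5, Theorem 4.2].

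The closest earlier work is that of Schurr and Szabó [13], who studied the iteration of $v\mapsto\mathrm{top}(v)$ under the name BottomTop. Their exponential examples are abstract. They are built by repeated doubling and give a base of at most $\sqrt2$. In the other direction, one can count skipped vertices and vertices of small out-degree separately, as Mansour and Singh [7] did for policy iteration. This leads to a base of about $1.71$.

The analogue of BottomTop for two-player games is Schewe's globally optimizing rule [11]. Friedmann [2] proved an exponential lower bound for it. His examples involve both players, so they do not directly give linear programs.

For Random Edge, Matoušek and Szabó [9] proved a superpolynomial lower bound on abstract cubes, and Friedmann, Hansen, and Zwick [3] proved one for linear programs. The upper bound of about $1.80^d$, valid for all AOFs on the $d$-cube, is due to Hansen, Paterson, and Zwick [4].

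## 4 Analysis of the Worst Case on Cubes

Put $\gamma=(1+\sqrt5)/2$. The first two theorems determine the largest possible height up to a polynomial factor. They do the same for the length of the shortest run of RRE from a worst start vertex.

**Theorem 4.1** *For every AOF on the $d$-cube, the bottom-top graph has height at most $\gamma^{d+1}$. From every vertex, RRE has a run of positive probability with at most $d\gamma^{d+1}$ steps.*

**Theorem 4.2** *For every sufficiently large $d$ there is an AOF on the $d$-cube whose bottom-top graph has height at least $\gamma^d/d^{17}$.*

The expected length of a run can be much larger. Here the base in the trivial upper bound $2^d$ cannot be lowered.

**Theorem 4.3** *There are AOFs on the $d$-cubes for which the average, and hence also the maximal, combinatorial complexity of RRE is at least*
$$2^{\,d-O(\log^2 d)}.$$

We do not claim that the AOFs in Theorems 4.2 and 4.3 are induced by linear programs. The geometric result needs a separate construction.

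**Theorem 4.4** *For every positive $d$ divisible by four there is a combinatorial $d$-cube with a generic linear objective function whose bottom-top graph has height at least $2^{d/4+2}-4$. From a suitable vertex, every run of RRE takes at least this many steps.*

The bound in Theorem 4.4 is exponential in the dimension and in the number $2d$ of facets. We do not bound the coding length of these programs. For linear programs on cubes, the growth rate of the worst case height thus lies between $2^{1/4}$ and $\gamma$, and we leave its value open.

The proofs are given in the Appendix. For Theorem 4.1 we distribute a total weight of one over the vertices, so that an average arc of a bottom-top path skips weight at least $\gamma^{-d-1}$. For Theorem 4.2 we reverse a sequence of faces of the downward AOF. The sequence runs through all placements of disjoint dominoes on a path, and their number is a Fibonacci number. Theorem 4.3 follows by placing smaller worst case examples inside the reversed faces.

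# Appendix

## Proof of Theorem 4.1

Fix an injective function $f$ on the vertices which increases along all arcs. On each face, $f$ attains its minimum at the bottom and its maximum at the top. Give the vertex $u$ the weight $\gamma^{-d-|s(u)|}$. Since $s$ is a bijection and $1+\gamma^{-1}=\gamma$, the total weight is one.

**Lemma A.1** *Let $(v,w)$ be an arc of the bottom-top graph. The vertices $u$ with $f(v)<f(u)\le f(w)$ have total weight at least $\gamma^{-d-1+|s(v)|-|s(w)|}$.*

*Proof.* Put $A=s(v)$, $B=s(w)$, and $C=E\setminus(A\cup B)$. By (1) these three sets are disjoint, and $A\neq\emptyset$. The face $G=Q(v,A\cup C)$ contains $w$, and $w$ is its top.

For $u\in F(v)$ let $\hat u$ be the top of $Q(u,C)$. These are $2^{|A|}$ distinct vertices of $G$. They satisfy $s(\hat u)\subseteq A\cup B$, and $\hat v=v$. The outgoing directions of $\hat u$ within $G$ form the set $s(\hat u)\cap A$. By bijectivity on $G$, these sets are distinct. Hence, as $u$ ranges over $F(v)\setminus\{v\}$, they range over all proper subsets of $A$.

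Since $v$ is the bottom of $F(v)$, each such $u$ satisfies
$$f(v)<f(u)\le f(\hat u)\le f(w).$$
The weight of the corresponding vertices $\hat u$ is at least
$$\gamma^{-d-|B|}\sum_{S\subsetneq A}\gamma^{-|S|}=\gamma^{-d+|A|-|B|}\big(1-\gamma^{-2|A|}\big).$$
Finally, $1-\gamma^{-2|A|}\ge1-\gamma^{-2}=\gamma^{-1}$. □

Let $w_0,\dots,w_N$, with $N\geq 1$, be a path in the bottom-top graph ending at the top of the cube. Put $a_t=|s(w_t)|$, so that $a_N=0$. The vertex sets which Lemma A.1 assigns to the arcs of this path are disjoint. The inequality between the arithmetic and geometric means gives
$$\gamma^{d+1}\ \ge\ \sum_{t=0}^{N-1}\gamma^{a_t-a_{t+1}}\ \ge\ N\gamma^{a_0/N}\ \ge\ N .$$
This proves the first claim. The second follows by applying the next lemma to each $F(w_t)$.

**Lemma A.2** *If the face $F$ has bottom $v$ and top $w$, then RRE on $F$ has a run from $v$ with $|v\oplus w|$ steps.*

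*Proof.* We use induction on $|v\oplus w|$, the case $v=w$ being trivial. Let $u$ be the vertex of $D=Q(v,v\oplus w)$ with the second smallest value of $f$. It has an incoming arc in $D$, and such an arc can only come from $v$. Thus $u$ is a neighbor of $v$, it is closer to $w$, and $u\oplus w\subseteq s(u)$.

The first step of RRE may go to $u$. Unless $u=w$, the rule then calls itself on a face of $F$ which has bottom $u$ and contains $w$. The top of this face is $w$, and induction applies. □

## Proof of Theorem 4.2

Schurr and Szabó [12] showed that a face may be reoriented, without losing uniqueness of sinks, if all its vertices have the same outgoing directions outside it. We need a version for many faces which also preserves acyclicity.

**Lemma A.3** *Let $G_i=[L_i,U_i]$ be a finite sequence of non-empty faces with $L_i\not\subseteq U_j$ whenever $i<j$. Then the $G_i$ are pairwise disjoint. Replacing the downward orientation on each $G_i$ by an arbitrary AOF yields an AOF on the cube.*

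*Proof.* A common vertex of $G_i$ and $G_j$ would give $L_i\subseteq U_j$, so the faces are disjoint. Call them *blocks*, and regard each remaining vertex $v$ as a block $[v,v]$. At a vertex of a block $[L',U']$, the arcs leaving the block have exactly the directions in $L'$.

Suppose that $v$ is a sink of a face $F=[L,U]$ and lies in the block $G=[L',U']$. Then $L'\subseteq v\subseteq U$, and $L'$ is disjoint from $U\setminus L$. Hence $L'\subseteq L\subseteq v\subseteq U'$. So $G$ is the block containing $L$, and $v$ is the unique sink of $F\cap G$. Conversely, for the block containing $L$ we have $L'\subseteq L$, so the sink of $F\cap G$ is a sink of $F$.

For acyclicity put $\kappa(v)=\min\{i\mid L_i\subseteq v\}$, with $\min\emptyset=\infty$. By hypothesis, $\kappa=j$ on $G_j$. An arc not contained in any $G_j$ deletes an element, and so it does not decrease $\kappa$. Thus $\kappa$ is constant on any directed cycle.

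Such a cycle has arcs that add elements, and by constancy of $\kappa$ they all lie in the same $G_j$. Every element deleted on the cycle is also added on it. Hence only directions of $G_j$ occur, and the whole cycle lies in $G_j$. This is impossible. □

Call a sequence $K_0,\dots,K_M$ of subsets of $E$ *admissible* if

(a) $K_i\cap K_j=\emptyset$ whenever $|i-j|\in\{1,3\}$, and

(b) $K_i\not\subseteq K_j\cup K_{j+1}\cup K_{j+2}$ whenever $0\le i<j\le M-2$.

For $1\le i\le M-1$ we then put
$$L_i=K_{i-1},\qquad v_i=K_{i-1}\cup K_i,\qquad U_i=K_{i-1}\cup K_i\cup K_{i+1},\qquad G_i=[L_i,U_i].$$

**Lemma A.4** *Given an admissible sequence, orient the edges in the faces $G_i$ upward and all other edges downward. This is an AOF, and $v_1,\dots,v_{M-1}$ is a path in its bottom-top graph.*

*Proof.* Lemma A.3 applies by (b). The vertices $v_i\in G_i$ are distinct. By (a),
$$s(v_i)=L_i\cup(U_i\setminus v_i)=K_{i-1}\cup K_{i+1}.$$
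For $i\le M-2$ this set contains $v_i\oplus v_{i+1}=K_{i-1}\oplus K_{i+1}$. Again by (a), it is disjoint from $s(v_{i+1})=K_i\cup K_{i+2}$. Now use (1). □

It remains to find a long admissible sequence. Let
$$k=\lceil 6\log d\rceil,\qquad n=d-4k,$$
where $d$ is so large that $n\ge 6$. Let $E$ be the disjoint union of $[n]$ and four *registers* $R_0,\dots,R_3$ with $k$ elements each.

Call $y\subseteq[n-1]$ *sparse* if it contains no two consecutive numbers. The *dominoes* $\{p,p+1\}$ with $p\in y$ are then disjoint. Their union is $D(y)=y\cup(y+1)$, where $y+1=\{p+1\mid p\in y\}$.

**Lemma A.5** *Let $y$ and $z$ be sparse sets with the same cardinality and the same sum. If $y+\varepsilon\subseteq D(z)$ for some $\varepsilon\in\{0,1\}$, then $y=z$.*

*Proof.* Each domino of $z$ contains at most one element of $y+\varepsilon$, and therefore exactly one. Thus the $j$-th smallest element of $y$ minus the $j$-th smallest element of $z$ lies in $\{-\varepsilon,1-\varepsilon\}$. These differences are all non-negative or all non-positive, and their sum is zero. □

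We use the familiar reflected Gray code for sparse sets. Let $\Gamma_{-1}=\Gamma_0=(\emptyset)$. The list $\Gamma_j$ consists of $\Gamma_{j-1}$ in reverse order, followed by $\Gamma_{j-2}$ in reverse order with $j$ added to each member. It contains every sparse subset of $[j]$ once, and its length is at least $\gamma^j$ by induction. Consecutive members differ in exactly one element, because the first member of $\Gamma_{j-1}$ is the last member of $\Gamma_{j-2}$.

Write $\Gamma_{n-1}=(y_0,\dots,y_{m-1})$, and put $y_{-1}=y_0$ and $y_m=y_{m-1}$. The *label* of $r\in\{0,\dots,m-1\}$ is
$$\Big(\,|y_r|,\ \ \sum_{p\in y_r}p,\ \ y_{r-1}\setminus y_r,\ \ y_{r+1}\setminus y_r\Big).$$
There are at most $n\cdot n^2\cdot n\cdot n\le d^5$ labels, while
$$\binom{k}{\lfloor k/2\rfloor}\ge \frac{2^k}{k+1}\ge d^5 .$$
So in each register we can encode the labels injectively by subsets of size $\lfloor k/2\rfloor$. Let $C_q(r)\subseteq R_q$ encode the label of $r$. For $0\le r<m$ define
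$$
\begin{aligned}
K_{4r}&=y_r\cup C_0(r), & K_{4r+1}&=(y_r+1)\cup C_1(r),\\
K_{4r+2}&=y_r\cup C_2(r), & K_{4r+3}&=(y_r+1)\cup C_3(r).
\end{aligned} \tag{3}
$$
We show that this sequence, with $M=4m-1$, is admissible.

For (a), two indices at distance one or three have opposite parity, and so they use different registers. Their sparse sets are equal or consecutive in the list, so one contains the other. If $z$ is the larger one, then $z\cap(z+1)=\emptyset$ gives the claim.

For (b), suppose that $K_i\subseteq K_j\cup K_{j+1}\cup K_{j+2}$ with $i=4r+q<j$ and $0\le q\le3$. Since $C_q(r)\ne\emptyset$, exactly one of $j,j+1,j+2$ has the form $4r'+q$. Then $r'>r$ and $C_q(r)\subseteq C_q(r')$. These sets have the same size, so $r$ and $r'$ have the same label. With $\varepsilon=q\bmod 2$ we obtain
$$
\begin{aligned}
y_r+\varepsilon&\subseteq D(y_{r'})\cup D(y_{r'-1}\setminus y_{r'})\cup D(y_{r'+1}\setminus y_{r'})\\
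&=D(y_{r'})\cup D(y_{r-1}\setminus y_r)\cup D(y_{r+1}\setminus y_r).
\end{aligned}
$$
If $y_{r\pm1}\setminus y_r$ is non-empty, then $y_{r\pm1}$ is a sparse set containing $y_r$. Hence the last two sets in the union are disjoint from $D(y_r)$. It follows that $y_r+\varepsilon\subseteq D(y_{r'})$. Lemma A.5 gives $y_r=y_{r'}$, a contradiction.

By Lemma A.4 the height is at least
$$4m-3\ \ge\ \gamma^{n-1}\ \ge\ \gamma^{d-5}\,d^{-24\log\gamma}.$$
Since $24\log\gamma<16.7$, the theorem follows. □

## Proof of Theorem 4.3

Let $T(d)$ be the maximum of $\tau(P,v)$ over all AOFs on the $d$-cube $P$ and all vertices $v$. We keep the notation of the preceding proof and modify the AOF constructed there.

Put $a=\lfloor n/3\rfloor\ge2$. The number of indices $r$ with $|y_r|=a$ is
$$\binom{n-a}{a}\ge\binom{2a}{a}\ge\frac{4^a}{d}. \tag{4}$$
For each such $r$ we do the following. Put $i=4r+1$, so that $1\le i\le M-2$, and abbreviate $C_q=C_q(r)$. Choose $c\in y_r$ and let $W=y_r\setminus\{c\}$. By (3), the face $G_{i+1}$ has the directions $W\cup\{c\}\cup C_2\cup C_3$. We reorient two of its faces spanned by $W$.

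- The face $H=Q(v_{i+1},W)$ receives an AOF attaining $T(a-1)$, reflected so that its top is $v_{i+1}$. Let
$$x=K_i\cup\{c\}\cup C_2\cup X,\qquad X\subseteq W,$$
be a vertex with $\tau(H,x)=T(a-1)$.
- The face $Q(K_i,W)$ receives any AOF with top $z=K_i\cup X$.

By the product construction, $G_{i+1}$ still carries an AOF. By Lemma A.3, so does the whole cube after all these changes. None of the sets $s(v_j)$ has changed. Hence $v_1,\dots,v_{M-1}$ is still a path in the bottom-top graph.

Fix one of the chosen $r$. Consider RRE on $F=F(v_i)$, started at the bottom $v_i$. The directions of $F$ are
$$J=W\cup\{c\}\cup C_0\cup C_2 .$$
With probability at least $1/d$, the first step goes to
$$u=v_i\setminus\{c\}=K_i\cup W\cup C_0 .$$

We claim that $u$ lies in none of the faces $G_j$. Suppose that $u\in G_j$. Then $L_j\subseteq u\subseteq U_i$ forces $j\ge i$, and $L_{i+1}\subseteq u\subseteq U_j$ forces $j\le i+1$. But $u\notin G_i$ because $c\in L_i$, and $u\notin G_{i+1}$ because $U_{i+1}$ is disjoint from $R_0$. This proves the claim, and so $s(u)=u$.

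The vertices $z$ and $x$ lie in $F\cap G_{i+1}$. Since $K_i$ and $C_3$ are disjoint from $J$, we have
$$s(u)\cap J=W\cup C_0,\qquad s(z)\cap J=\{c\}\cup C_2,\qquad s(x)\cap J\subseteq W .$$
Moreover, $u\oplus z\subseteq W\cup C_0$ and $z\oplus x=\{c\}\cup C_2$. By (1), applied within $F$, the sequence $u,z,x$ is a path in the bottom-top graph of $F$.

No arc of $F$ leaves $H$. Thus the bottom-top paths from $x$ in $F$ and in $H$ coincide, and they involve the same faces. Equation (2) now gives
$$\tau(F,u)\ge\tau(F,x)=\tau(H,x)=T(a-1).$$
Consequently, $\tau(F(v_i),v_i)\ge T(a-1)/d$.

We sum over the chosen $r$, using (2) for the start vertex $v_1$ together with (4). This yields
$$T(d)\ \ge\ \frac{4^a}{d^2}\,T(a-1).$$
For $d\geq 1$ put $\Delta(d)=d-\log T(d)$, and note that $\Delta(d)\le d$. Since $d-3a\le4k+2$, all large $d$ satisfy
$$\Delta(d)\le\Delta(a-1)+4k+3+2\log d,\qquad 1\le a-1\le d/3 .$$
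This recursion has $O(\log d)$ levels, each contributing $O(\log d)$. Therefore $T(d)\ge2^{d-O(\log^2d)}$.

It remains to pass to the average. Let $H$ now be a $(d-2)$-cube with an AOF and a vertex $x$ attaining $T(d-2)$. Add two directions $p,q$, and orient all squares spanned by them as
$$\{p\}\to\{p,q\}\to\{q\}\to\emptyset,\qquad \{p\}\to\emptyset .$$
Over $\emptyset$ place $H$. In the three parallel faces, direct all edges towards the copy of $x$. This is an instance of the product construction.

For each $v\in H$ we have $s(v\cup\{p,q\})=(v\oplus x)\cup\{p\}$. So the bottom-top path from $v\cup\{p,q\}$ continues with $x\cup\{q\}$ and $x$, and then stays in $H$. Hence a quarter of all start vertices need at least $T(d-2)$ steps in expectation. □

## Proof of Theorem 4.4

For a vertex $v\subseteq[d]$, write $v_i=1$ if $i\in v$, and $v_i=0$ otherwise. Given a decision system, the *value vector* $x^v$ is the solution of
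$$x_i=\ell_i^{v_i}(x)\qquad(i\in[d]).$$
The *gain* of $i$ at $v$ is $\ell_i^{1-v_i}(x^v)-x_i^v$. We now write $s(v)$ for the set of directions with positive gain. The next lemma shows that this agrees with the earlier notation.

**Lemma A.6** *The value vectors exist, are unique, and depend linearly on $r$. The polytope $P$ is a combinatorial $d$-cube with vertices $z^v$, where $z^v$ has support $\{(i,v_i)\mid i\in[d]\}$. The change of the objective function along the edge from $z^v$ in direction $i$ has the sign of the gain of $i$ at $v$.*

*Proof.* Taking the scalar product of the equations of $P$ with $u$ gives $\pi\cdot z=\sum_iu_i$. So $P$ is bounded. Each $z\in P$ satisfies $z_i^0+z_i^1\ge1$. Hence each feasible basis contains exactly one column for each $i$.

Conversely, let $A_v$ be the matrix with rows $p_i^{v_i}$. It is non-negative and satisfies $A_vu<u$, so its spectral radius is less than one. Thus $(I-A_v)^{-1}=\sum_{j\ge0}A_v^j\ge I$ entrywise. This gives the statements on $x^v$. It also shows that the columns $(i,v_i)$ form a feasible basis with positive basic variables.

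Therefore $P$ is a simple $d$-polytope with the vertex-facet incidences of a cube. Finally, $x^v$ is the dual solution of this basis, and the gains are its reduced costs. □

**Lemma A.7** *There is a vector $r^*$ such that, with $r^*$ in place of $r$, all gains at $[d]$ are positive and all gains at $\emptyset$ are negative.*

*Proof.* Let $\mathcal C_0$ and $\mathcal C_1$ be the pointed polyhedral cones generated by $P-z^\emptyset$ and by $P-z^{[d]}$. A vector in both has only non-negative coordinates. It is also orthogonal to the positive vector $\pi$, so it is zero. Hence the cone $\mathcal C_1-\mathcal C_0$ is pointed. Choose $r^*$ to be positive on all its non-zero elements. □

A *clocked path* of a decision system is a sequence $\emptyset=w_0,\dots,w_N=[d]$, with $N$ even, such that

(i) no gain at any $w_t$ is zero, and $s(w_t)=\emptyset$ exactly for $t=N$;

(ii) $w_t\oplus w_{t+1}\subseteq s(w_t)$ and $s(w_t)\cap s(w_{t+1})=\emptyset$ for $t<N$;

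(iii) some affine function $g$ satisfies $(-1)^tg(x^{w_t})>0$ for all $t$.

The doubling step below follows the pattern of the abstract constructions in [13]. Two new directions are outgoing in alternation while the old path is traversed, and afterwards the old path is started again. To achieve this with linear data, we use a cycle whose large value is hidden until the cycle is closed. This device is due to Friedmann [2] and, for Markov decision processes, to Fearnley [1].

**Lemma A.8** *If a decision system of dimension $d\ge0$ has a clocked path of length $N$, then some decision system of dimension $d+4$ has a clocked path of length $2N+4$.*

*Proof.* Scale $g$ so that $g_t:=g(x^{w_t})$ satisfies $(-1)^tg_t\ge2$ for all $t$. Write $g=g^+-g^-$, where $g^+$ and $g^-$ are affine with non-negative linear coefficients. Let $\rho=r^*-r$, with $r^*$ from Lemma A.7. Choose $\lambda>0$ with $\lambda\pi_i^\alpha\ge|\rho_i^\alpha|$ for all $i,\alpha$. After these choices, let $\delta>0$ be small. All $O$-terms below refer to $\delta\to0$.

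We add four directions $a,b,c,c'$ with variables $x_a,x_b,x_c,x_{c'}$. The symbol $x$ continues to denote the $d$ old variables. Replace each old function $\ell_i^\alpha$ by
$$\tilde\ell_i^\alpha=\ell_i^\alpha(x)+(\lambda\pi_i^\alpha+\rho_i^\alpha)\,x_a+(\lambda\pi_i^\alpha-\rho_i^\alpha)\,x_{c'} .$$
The functions for the new directions are as follows.

| direction | $\alpha=0$ | $\alpha=1$ |
|---|---|---|
| $a$ | $\delta g^-(x)$ | $\delta+(1-\delta)x_b$ |
| $b$ | $\delta g^+(x)$ | $\delta+(1-\delta)x_a$ |
| $c$ | $0$ | $2x_a-1$ |
| $c'$ | $0$ | $2x_c-1$ |

All linear coefficients are non-negative. The vector $(15\lambda u,1,1,3,7)$ can serve as the new $u$. Indeed, for an old function the required difference is $7\lambda\pi_i^\alpha+6\rho_i^\alpha>0$. For the new functions, positivity for small $\delta$ can be read from the table. So we have a decision system.

Put $\bar x=x-\lambda(x_a+x_{c'})u$ and $\theta=x_a-x_{c'}$. Substitution gives
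$$\tilde\ell_i^\alpha-x_i=r_i^\alpha+\theta\rho_i^\alpha+p_i^\alpha\cdot\bar x-\bar x_i . \tag{5}$$
Consider a vertex of the new cube with old part $w$. By (5), $\bar x$ is the value vector of $w$ in the old system with objective $r+\theta\rho$. The gains of the old directions are also those of that system.

We write a vertex as $(w;\,\cdot\,)$, with four bits for $a,b,c,c'$. The new path is listed below, where $t$ runs from $0$ to $N$ in the first and the last row. The table also gives the values of the affine function
$$\beta=\frac{x_b-x_a}{\delta}+x_a-2x_c+x_{c'} .$$

| position | vertex | positive gains | $\beta$ |
|---|---|---|---|
| $t$ | $(w_t;0000)$ | $s(w_t)\cup\{a\}$ for even $t$, $\ s(w_t)\cup\{b\}$ for odd $t$ | $g_t+O(\delta)$ |
| $N+1$ | $([d];1000)$ | $\{b\}$ | $-1+O(\delta)$ |
| $N+2$ | $([d];1100)$ | $[d]\cup\{c\}$ | $1$ |
| $N+3$ | $(\emptyset;1110)$ | $\{c'\}$ | $-1$ |
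| $N+4+t$ | $(w_t;1111)$ | $s(w_t)$ | $0$ |

We verify these entries, and that all other gains are negative.

*The first two rows.* Here $x_c=x_{c'}=0$. By (5), $x=x^w+x_ah$, where $w$ is the old part of the vertex and the vector $h$ does not depend on $\delta$. The equations for $a$ and $b$ therefore give
$$|x_a|,\ |x_b|\le\text{const}\cdot\delta\,(1+|x_a|).$$
Hence $x_a$, $x_b$, and $\theta$ are $O(\delta)$, and $x=x^w+O(\delta)$. By (i), the old gains keep their signs. The gains of $c$ and $c'$ are $-1+O(\delta)$ and $-1$.

In the first row, $x_b-x_a=\delta g_t+O(\delta^2)$. The gains of $a$ and $b$ are
$$\delta(1+g_t)+O(\delta^2)\qquad\text{and}\qquad\delta(1-g_t)+O(\delta^2).$$
In the second row, $x_b-x_a=-\delta+O(\delta^2)$. The gains of $a$ and $b$ are
$$-\delta(1+g_N)+O(\delta^2)\qquad\text{and}\qquad2\delta+O(\delta^2).$$
Since $(-1)^tg_t\ge2$ and $N$ is even, both rows are correct.

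*The last three rows.* The equations for $a$ and $b$ give $x_a=x_b=1$. The pair $(x_c,x_{c'})$ equals $(0,0)$, $(1,0)$, and $(1,1)$, respectively. This determines $\beta$. It also shows that the gains of $(c,c')$ are $(1,-1)$, $(-1,1)$, and $(-1,-1)$.

The vector $x$ does not depend on $\delta$, so the gains of $a$ and $b$ are $-1+O(\delta)$. In the third and fourth rows $\theta=1$, and the old gains are those for $r^*$. In the last row $\theta=0$, so the old gains are the original ones and $\bar x=x^{w_t}$.

Fix $\delta$ small enough for all these signs to hold. Properties (i) and (ii) of the new path can be read from the table. In the first four rows, $\beta$ is positive at even positions and negative at odd ones. In the last row, $\beta=0$ and $g(\bar x)=g_t$. Thus $g(\bar x)+\nu\beta$ satisfies (iii) for a sufficiently large constant $\nu$. □

The decision system of dimension zero has a clocked path of length zero, with $g=2$. Applying Lemma A.8 exactly $d/4$ times gives a decision system of dimension $d$ with a clocked path of length $4(2^{d/4}-1)$.

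Finally, perturb $r$ so that the objective function is generic. By (i), a sufficiently small perturbation preserves the sets $s(w_t)$. By (ii), Lemma A.6, and (1), the clocked path is then a path in the bottom-top graph. Every run of RRE from $w_0$ visits all its vertices. □
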